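# Merging communities in the block preferential attachment model: equivalence and singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block preferential attachment model when several communities are recorded under one name. For a nonsingular interaction matrix, we determine exactly when the law of the recorded infinite history is equivalent to that of a model with fewer communities. In all other cases the two laws are mutually singular. The criterion has an algebraic part, that the partition is equitable, and a spectral part, $2\lambda+\mu<2$. As consequences, we identify the block models that cannot be told from a Buckley-Osthus model, and show that the number of communities has no everywhere consistent estimator. We also exhibit a network in which weak subcommunities can be detected and strong ones cannot.

## 1. Introduction

Community labels in network data are usually coarse. Guo, Tang and Tang [8] formulated the *block preferential attachment model* (BPAM), studied it alongside the Buckley-Osthus model [5], and proved that its maximum likelihood estimate (MLE) is consistent when the memberships are known. They then fitted it to the Bitcoin network with two labels, super node and regular node. Either label might cover several communities, such as rival exchanges and their customers. This raises a question: *if communities of a BPAM are merged, can the result be told from a BPAM with fewer communities?*

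For Markov chains the analogous notion is lumpability [12]. For the sparse stochastic blockmodel with two symmetric communities, Mossel, Neeman and Sly [13] proved contiguity to the Erdős-Rényi graph when the communities are weak, and orthogonality when they are strong. Equitable partitions describe when two graphons generate the same unlabelled branching process [10].

For growing networks, the closest results are of two kinds.

- *Communities that look different.* Jordan [11] found the limiting degree distribution of each community. Hajek and Sankagiri [9] recover memberships from degree growth rates and by message passing. In a related model, Wang and Wang [16] recover the memberships of hubs when the degree profiles of their neighbors differ.
- *Communities that look alike.* Bhamidi, Fan, Fraiman and Nobel [4] noted that balanced communities in a recursive tree leave the local limit unchanged, and that global statistics might still reveal them. Ben-Hamou and Velona [3] gave a consistent test for a variant in which one node of each type arrives at each step. Their test depends on this pairing.

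To our knowledge, neither an equivalence theorem nor a detection threshold for merged communities has been published for the BPAM. We prove both, for any number of communities and any partition, including the critical case.

The threshold has a simple heuristic explanation. The imbalance between merged communities at time $n$ is of order $n^{\lambda}$. It changes the attachment probabilities by a relative amount $n^{\lambda-1}$, with a sign that depends on the hidden membership of the target. An observer can predict this membership from the ancestry of the target, and the mean square of the prediction is of order $n^{\mu-1}$. Step $n$ therefore carries information $n^{2\lambda+\mu-3}$, which is summable exactly when $2\lambda+\mu<2$.

The paper has three further sections.

- Section 2 defines the models, states the theorems, and derives them from several lemmas.
- Section 3 gives three applications.
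- Section 4 discusses the scope of the results and lists open problems.

The longer proofs of the lemmas are in the appendices.

## 2. Models and main results

### 2.1. Block Buckley-Osthus model

We use one family that contains both models of [8]. Its parameters are $a>0$, a positive probability vector $\pi$ on $\{1,\dots,K\}$, a symmetric matrix $\gamma$ with positive entries, and loop weights $s_1,\dots,s_K$ that are all positive or all zero.

Node $1$ has a self-loop and a membership $l_1\sim\pi$. At time $k$, node $v$ has degree $d_k(v)$ and weight $w_k(v):=d_k(v)+a-1$. Let $N_j^k$ be the total weight of community $j$. Put $x^k:=N^k/k$, so that $\sum_jx^k_j=a+1$, and put $D_i^k:=(\gamma N^k)_i+s_i$. Given the past $\mathcal F_k$,

$$
\mathbb P(l_{k+1}=i,\ k+1\sim v\mid\mathcal F_k)=
\begin{cases}\pi_i\gamma_{il_v}w_k(v)/D_i^k& \text{for } v\le k,\\ \pi_is_i/D_i^k&\text{for } v=k+1.\end{cases}\tag{2.1}
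$$

With $s_i=a\gamma_{ii}$, the case $K=1$ is the Buckley-Osthus model and the case $a=1$ is the BPAM. With $s=0$ the model grows a tree.

By Lemma 2.4 below, $x^k$ converges to the unique positive solution $p$ of

$$
p_j(1-\theta_j)=a\pi_j,\qquad \theta_j:=\sum_i\alpha_{ji},\qquad \alpha_{ji}:=\frac{\pi_i\gamma_{ij}}{(\gamma p)_i}.\tag{2.2}
$$

### 2.2. Merging communities

Partition the communities into *groups* $I,J,\dots$, not all of them singletons. We observe the parent and the group of every node, in order of arrival. Let $\mathcal G_k$ be the observed past, and let $P$ be the law of the observed infinite history. Set

$$
\pi_I:=\sum_{i\in I}\pi_i,\quad \nu_i:=\frac{\pi_i}{\pi_I}\ \ (i\in I),\quad \gamma_{IJ}:=\sum_{i\in I,\,j\in J}\nu_i\nu_j\gamma_{ij},\quad s_I:=\sum_{i\in I}\nu_is_i .
$$

The *merged model* is (2.1) with these parameters, the same $a$, and the groups as communities. Its law is denoted by $Q$, and its quantities (2.2) by $p_J,\theta_J,\alpha_{JI}$. The partition is *equitable* if

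$$
\sum_{j\in J}\nu_j\gamma_{ij}=\gamma_{IJ}\quad\text{for all } I,J \text{ and } i\in I .
$$

In that case (2.2) gives $p_j=\nu_jp_J$ and $\theta_j=\theta_J$ for $j\in J$.

Suppose the partition is equitable. Let $H_I:=\{h\in\mathbb R^I:\sum_{i\in I}\nu_ih_i=0\}$ and $H:=\bigoplus_IH_I$, with inner product $\langle f,h\rangle:=\sum_i\nu_if_ih_i$. For $i\in I$ and $j\in J$ put $b_{ij}:=\gamma_{ij}/\gamma_{IJ}-1$, and define

$$
B_{IJ}:H_J\to H_I,\qquad (B_{IJ}h)_i:=\sum_{j\in J}\nu_jb_{ij}h_j .
$$

Then $B_{JI}=B_{IJ}^*$. We define operators $T,\mathcal A$ on $H$, and an operator $\mathcal M$ on families $Y=(Y_J)$ of linear maps $Y_J:H_J\to H_J$:

$$
\begin{aligned}
(Th)_I&:=\pi_I^{-1}\sum_J\alpha_{JI}B_{IJ}h_J,\\
(\mathcal Ah)_J&:=\theta_Jh_J-p_J\sum_I\alpha_{JI}B_{JI}(Th)_I,\\
(\mathcal MY)_I&:=\theta_IY_I+a\sum_J\alpha_{JI}B_{IJ}Y_JB_{JI}.
\end{aligned}\tag{2.3}
$$

The operator $\mathcal A$ is self-adjoint for $(f,h):=\sum_J\langle f_J,h_J\rangle/p_J$, since

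$$
(f,\mathcal Ah)=\sum_J\frac{\theta_J}{p_J}\langle f_J,h_J\rangle-\sum_I\pi_I\langle (Tf)_I,(Th)_I\rangle.\tag{2.4}
$$

Call $E=\bigoplus_JE_J$, with $E_J\subset H_J$, *invariant* if $B_{IJ}E_J\subset E_I$ for all $I,J$. The orthogonal complement of an invariant subspace is invariant. We may thus fix an orthogonal decomposition $H=\bigoplus_rH^r$ into minimal nonzero invariant subspaces. Any choice will do.

Write $h^r$ for the component of $h$ in $H^r$, and $Y^{rt}$ for the block of $Y$ that maps $H^t$ to $H^r$. The operators (2.3) preserve these components. Let

- $\lambda_r$ be the largest eigenvalue of $\mathcal A$ on $H^r$;
- $\mu_r$ be the spectral radius of $\mathcal M$ on the blocks $Y^{rr}$.

Finally, set

$$
\Lambda:=\max_r\,(2\lambda_r+\mu_r).
$$

### 2.3. Theoretical results

The first result shows that only the merged model can imitate $P$.

**Theorem 2.1.** *Let $Q'$ be the law of a model (2.1) whose communities are the groups, with parameters $(a',\pi',\gamma',s')$. Then $P\perp Q'$ unless the partition is equitable, $a'=a$, $\pi'=(\pi_I)$, and $(\gamma',s')$ is a multiple of $((\gamma_{IJ}),(s_I))$.*

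The main result says when it does.

**Theorem 2.2.** *Assume that the partition is equitable.*

*(i) If $\Lambda<2$, then $P$ and $Q$ are mutually absolutely continuous.*

*(ii) If $\Lambda\ge2$ and $\det\gamma\ne0$, then $P\perp Q$.*

In case (i), the laws of the first $n$ steps are mutually contiguous, so no test is consistent. This remains true if the groups or the arrival times are hidden. In case (ii), a consistent test exists.

### 2.4. Roadmap to the proofs

Throughout, $c$ and $C$ are positive constants. The following estimate is used repeatedly.

**Lemma 2.3.** *Let $\beta>1/2$, and let $(\xi_{k+1})_{k\ge n}$ be martingale differences, bounded by $C_0$, in a fixed finite-dimensional normed space. There is a variable $Z\ge1$, with $\mathbb Ee^{tZ}\le C(t,\beta,C_0)$ for all $t$, for which the following holds pathwise. Suppose that for $n\le k<m$,*

$$
X_{k+1}=(\mathrm{Id}+G_k/k)X_k+\xi_{k+1}+\zeta_k,
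$$

*where $\|G_k\|\le C_1$ and $\|\mathrm{Id}+G_k/k\|\le1+\beta/k+C_1k^{-1-\kappa}$ for some $\kappa>0$. Then*

$$
|X_m|\le C(\beta,\kappa,C_1)\Big(\frac mn\Big)^\beta\Big(|X_n|+Z\sqrt n+\sum_{k=n}^{m-1}\Big(\frac nk\Big)^\beta|\zeta_k|\Big).
$$

The next lemma does not assume equitability. For $a=1$ and $s=0$, the convergence of $x^k$ is due to [11], and the growth exponents to [9].

**Lemma 2.4.** *Equation (2.2) has a unique positive solution, and there is $\kappa>0$ such that:*

*(a) Almost surely, $x^k=p+O(k^{-\kappa})$, $\max_vw_k(v)=o(k)$, and $w_k(v)=k^{\theta_{l_v}+o(1)}$ for each $v$.*

*(b) For each $\delta>0$ there is $\delta'>0$ such that $\mathbb P(\sup_{k\ge n}|x^k-p|\le\delta\mid\mathcal F_n)\to1$ uniformly on $\{|x^n-p|\le\delta'\}$.*

*(c) If two copies of the process agree up to time $n$ and are conditionally independent afterwards, then $\sup_{k\ge n}(k/n)^\kappa|x^k-x'^k|=O_{\mathbb P}(n^{-1/2})$.*

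The *outcome* $o_{k+1}=(I,v)$ consists of the group and the parent of node $k+1$. Let $P_k$ be its law given $\mathcal F_k$, and let $Q_k$ be its law under $Q$ given $\mathcal G_k$. A *test* is a sequence $(g_k)_{k\ge n}$ of functions of the outcome, with $g_k$ determined by $\mathcal G_k$.

**Lemma 2.5.** *Suppose that almost surely, outside an observed $Q$-null event, some member of a fixed countable family of tests satisfies*

$$
\sum_k(P_k+Q_k)(g_k^2)<\infty,\qquad \sum_k(P_k-Q_k)(g_k)=\pm\infty.\tag{2.5}
$$

*Then $P\perp Q$. The same holds with $Q'$ in place of $Q$.*

*Proof.* A martingale converges a.s. where its predictable quadratic variation is finite. So for each test, the following observed event is $Q$-null: $\sum Q_k(g_k^2)<\infty$, but $\sum(g_k(o_{k+1})-Q_k(g_k))$ diverges. Where (2.5) holds, $\sum(g_k(o_{k+1})-P_k(g_k))$ converges $\mathbb P$-a.s., so this event occurs. Take the union over the family. ∎

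*Proof of Theorem 2.1.* Suppose that $P$ and $Q'$ are not singular. The law of large numbers gives $\pi'_I=\pi_I$. Let $v$ be a node with $l_v=j\in J$. By Lemma 2.4(a), outside an observed $Q'$-null event,

$$
\frac{kP_k(I,v)}{w_k(v)}\to\sum_{i\in I}\alpha_{ji},\qquad \frac{kQ'_k(I,v)}{w_k(v)}\to\alpha'_{JI}.
$$

If the limits differ, then $g_k=\mathbf 1_{(I,v)}/(w_k(v)\log k)$ satisfies (2.5). The test $g_k=\mathbf 1_{(I,k+1)}/\log k$ treats the loops in the same way. Every membership occurs a.s., so with $u:=\gamma p$ and $u':=\gamma'p'$ we must have

$$
\sum_{i\in I}\alpha_{ji}=\alpha'_{JI}\quad(j\in J),\qquad \sum_{i\in I}\frac{\pi_is_i}{u_i}=\frac{\pi_Is_I'}{u'_I}.\tag{2.6}
$$

Hence $\theta_j=\theta'_J$. By (2.2), both $(a+1)/a$ and $(a'+1)/a'$ equal $\sum_J\pi_J/(1-\theta'_J)$. Thus $a=a'$, and $p_i/\pi_i$ is constant on groups.

By symmetry of $\gamma$, we have $u_j=\sum_i\alpha_{ji}(p_i/\pi_i)u_i$. So $u$ is the Perron vector of a positive matrix which, by (2.6), preserves the vectors that are constant on groups. By uniqueness of the Perron vector, $u_i$ equals a constant $u_I$ on each group $I$.

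Now (2.6) says that the partition is equitable, that $\gamma_{IJ}/u_I=\gamma'_{IJ}/u'_I$, and that $s_I/u_I=s'_I/u'_I$. Both matrices are symmetric, so $u_I/u_I'$ does not depend on $I$. ∎

From now on the partition is equitable. Let $\psi_j\in H$ be the vector with $\langle\psi_j,h\rangle=h_j$ for all $h\in H$. Write $f\otimes h$ for the map $\langle h,\cdot\rangle f$. For $j\in J$,

$$
\sum_{i\in I}\nu_i\psi_i=0,\qquad\sum_{i\in I}\nu_i\psi_i\otimes\psi_i=\mathrm{Id}_{H_I},\qquad\sum_{i\in I}\nu_i(1+b_{ij})\psi_i=B_{IJ}\psi_j.\tag{2.7}
$$

The hidden imbalance is $\Delta^k:=\sum_vw_k(v)\psi_{l_v}$. The denominators of the merged model are $D_I^k=\sum_{i\in I}\nu_iD_i^k$. Define $e^k\in H$ and $\eta_k$ by

$$
e^k_i:=D_i^k/D_I^k-1,\qquad \eta_k:=P_k/Q_k-1.
$$

Let $\alpha_{JI}(x),T(x),\mathcal A(x),\mathcal M(x)$ be obtained by replacing $p_J$ everywhere with $x_J:=\sum_{j\in J}x_j$. These are Lipschitz in $x$, and the operators still preserve the components.

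**Lemma 2.6.** *For $i\in I$ and a node $v\le k$ in group $J$, with deterministic error bounds,*

$$
\begin{aligned}
\mathbb P(l_{k+1}=i,\ k+1\sim v\mid\mathcal F_k)&=Q_k(I,v)\,\nu_i(1+b_{il_v})/(1+e_i^k),\\
Q_k(I,v)&=\big(\alpha_{JI}(x^k)+O(1/k)\big)w_k(v)/k,\\
e^k&=T(x^k)\Delta^k/k+O(1/k),\\
\eta_k(I,v)&=-\langle B_{JI}e_I^k,\psi_{l_v}\rangle+O(|e^k|^2).
\end{aligned}\tag{2.8}
$$

*On loops, $\eta_k=O(|e^k|)$. Both $1+e^k_i$ and $1+\eta_k$ lie in $[c,C]$. There is a Lipschitz operator-valued map $R$ with $R(p)=0$ such that*

$$
\mathbb E(\Delta^{k+1}-\Delta^k\mid\mathcal F_k)=(\mathcal A+R(x^k))\Delta^k/k+O(1/k),\tag{2.9}
$$

*and also*

$$
\mathbb E(\Delta^{k+1}-\Delta^k\mid\mathcal F_k)=\mathcal A(x^k)\Delta^k/k+O(|\Delta^k|^2/k^2+1/k).\tag{2.10}
$$

**Lemma 2.7.** *We have $\lambda_r\le\mu_r<1$. There is a family $S^r$, positive definite on $H^r$, with $\mathcal MS^r=\mu_rS^r$. The blocks $Y^{rt}$ carry a norm in which $\|\mathrm{Id}+\mathcal M/k\|\le1+(\mu_r+\mu_t)/(2k)$ for all $k$.*

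Equivalence rests on a truncated second moment bound. Second moments are a standard tool for the stochastic blockmodel [13, 2]. Here the bound is uniform in the starting time, which gives absolute continuity in both directions.

**Lemma 2.8.** *If $\Lambda<2$, there are events $\mathcal E(n,z)$, for $n,z\in\mathbb N$, such that:*

*(a) Almost surely, some $\mathcal E(n,z)$ occurs.*

*(b) For some $\delta'>0$, some $z$ and all large $n$, we have $\mathbb P(\mathcal E(n,z)\mid\mathcal F_n)\ge1/2$ on $\{|x^n-p|\le\delta',\ |\Delta^n|\le\sqrt n\}$.*

*(c) For every observed event $A$, we have $\mathbb P(A\cap\mathcal E(n,z)\mid\mathcal F_n)^2\le C_z\,Q(A\mid\mathcal G_n)$, with $C_z$ independent of $n$.*

*Proof of Theorem 2.2(i).* Parts (a) and (c) give $P\ll Q$.

For the converse, we first show that $Q$-a.s., for all large $n$, the first $n$ nodes can be given memberships with $N_j^n=\nu_jN_J^n+O(1)$. Call a node *light* if its weight is at most $w_0:=4(a+1)/\min_J\pi_J$. At most $\pi_Jn/4$ nodes are not light, so for large $n$ the light nodes of $J$ have total weight at least $a\pi_Jn/2$.

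Go through the nodes of $J$ in decreasing order of weight. Assign each to the community with the largest deficit relative to its target $\nu_jN_J^n$. The deficits sum to the unassigned weight. Since $\max_vw_n(v)=o(n)$, no target is exceeded before the light nodes are reached. After that, no target is exceeded by more than $w_0$. The final deficits sum to zero, so they are $O(1)$.

This labelled history has positive $\mathbb P$-probability. By Lemma 2.4(a) for the merged model, it satisfies the conditions of Lemma 2.8(b) for large $n$. If $P(A)=0$, then $A$ is null given this history, and (b) and (c) yield $Q(A^c\mid\mathcal G_n)\ge1/(4C_z)$. Lévy's zero-one law gives $Q(A)=0$. ∎

For singularity, we need to know that the imbalance really grows at the predicted rate. Put $\lambda_*:=\max_r\lambda_r$.

**Lemma 2.9.** *Assume $\lambda_*>1/2$. Then $|\Delta^k|=O(k^{\lambda_*})$ a.s. Let $E=H$ or, if $\lambda_*<2/3$, let $E=H^r$ with $\lambda_r>1/2$. Let $\lambda$ be the largest eigenvalue of $\mathcal A$ on $E$. Then the component of $k^{-\lambda}\Delta^k$ in $E$ converges a.s. to a vector $W$ with $\mathcal AW=\lambda W$ and $W\neq0$.*

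*Proof of Theorem 2.2(ii).* Since $\mu_r<1$, we have $\lambda_*>1/2$. For $W$ as in Lemma 2.9, put $h^{IJ}:=B_{JI}(TW)_I\in H_J$. We have $(TW)_i=\sum_j\gamma_{ij}\nu_jW_j/(\gamma p)_i$, so $TW\ne0$ because $\det\gamma\ne0$. By (2.3) and (2.4),

$$
(\theta_J-\lambda)W_J=p_J\sum_I\alpha_{JI}h^{IJ},\qquad \sum_J(\theta_J-\lambda)|W_J|^2/p_J>0 .
$$

Therefore

$$
\theta_J>\lambda\ \text{ and }\ h^{IJ}\ne0\quad\text{for some } I,J.\tag{2.11}
$$

*Case 1: $\lambda_*\ge2/3$.* Here it suffices to watch one node. Take $E=H$, take $I,J$ as in (2.11), and take a node $v$ in $J$ with $h^{IJ}_{l_v}\ne0$. By (2.8), $\eta_k(I,v)\sim-h^{IJ}_{l_v}k^{\lambda-1}$. For $g_k:=\mathbf 1_{(I,v)}k^{1-\lambda}/w_k(v)$,

$$
(P_k-Q_k)(g_k)\sim-\alpha_{JI}h^{IJ}_{l_v}/k,\qquad (P_k+Q_k)(g_k^2)=k^{1-2\lambda-\theta_J+o(1)}.
$$

Since $2\lambda+\theta_J>3\lambda\ge2$, Lemma 2.5 applies to the family indexed by $(I,v)$.

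*Case 2: $\lambda_*<2/3$.* Let $\mathcal R:=\{t:2\lambda_t+\mu_t=\Lambda\}$. Each $t\in\mathcal R$ has $\lambda_t>1/2$, $\mu_t>2/3$ and $\lambda_t+\mu_t>4/3$. Choose $r\in\mathcal R$ with the smallest $\mu_r$, and take $E=H^r$.

Put $\beta_t:=\lambda_t$ for $t\in\mathcal R$. For $t\notin\mathcal R$, choose $\beta_t\in(\max(\lambda_t,1/2),2/3)$ with $2\beta_t+\mu_t<\Lambda$. The error in (2.10) is $O(k^{-2/3})$, so Lemma 2.3 and (2.8) give, almost surely,

$$
|e^{k,t}|=O(k^{\beta_t-1}),\qquad |e^k|=O(k^{\lambda_*-1}).\tag{2.12}
$$

*The tests.* Fix $n\ge2$, candidate memberships $l_1,\dots,l_n$, and a family $f=(f^{IJ})$, with $f^{IJ}\in H^r_J$, from a countable dense set. Put $\phi_v:=\psi_{l_v}$ for $v\le n$. A later node in group $I$ with parent $v$ in group $J$ receives the vector $B_{IJ}\phi_v$. A later node with a loop receives $0$. These vectors are bounded, since $\|B_{IJ}\|<1$ (Appendix D). For $v\le k$ in group $J$, set

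$$
g_k(I,v):=c_k\langle f^{IJ},\phi_v\rangle,\qquad c_k:=k^{-\mu_r/2}/\log k,
$$

and set $g_k:=0$ on loops. This is a countable family of tests. We examine the members whose candidate memberships are the true ones.

*The variance.* Let $U^k:=\sum_vw_k(v)\,\phi_v\otimes\phi_v$ and $V^k:=\sum_vw_k(v)\,\phi_v\otimes\psi_{l_v}$. Both have bounded increments. When a node of membership $i\in I$ attaches to $v$ in group $J$, the increment of $V^k$ is $\phi_v\otimes\psi_{l_v}+a(B_{IJ}\phi_v)\otimes\psi_i$. By (2.7) and (2.8),

$$
\mathbb E(V^{k+1}-V^k\mid\mathcal F_k)=\mathcal M(x^k)V^k/k+O(k^{\lambda_*-1}),
$$

and the same holds for $U^k$. For fixed $n$, Lemmas 2.3 and 2.7 give, almost surely,

$$
U^{k,rr}=O(k^{\mu_r}),\qquad V^{k,rt}=O\big(k^{\max\{(\mu_r+\mu_t)/2,\,2/3\}}\big).\tag{2.13}
$$

Hence $(P_k+Q_k)(g_k^2)=O(1/(k\log^2k))$, which is summable.

*The drift.* By (2.8), $(P_k-Q_k)(g_k)=-c_k\Sigma_k$, where

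$$
\Sigma_k=\frac1k\sum_{I,J}(\alpha_{JI}+o(1))\langle f^{IJ},V_J^kB_{JI}e_I^k\rangle+O(k^{2\lambda_*-2}).
$$

Split $e^k=\sum_te^{k,t}$. For $t\notin\mathcal R$, both $\beta_t+(\mu_r+\mu_t)/2$ and $\beta_t+2/3$ are smaller than $\lambda_r+\mu_r$. So is $2\lambda_*$. By (2.12) and (2.13), these terms and the error term are $o(k^{\lambda_r+\mu_r-2})$.

For $t\in\mathcal R$, we compare $V^k$ with the deterministic sequence

$$
\bar V^n:=(np_J\mathrm{Id}_{H_J})_J,\qquad \bar V^{k+1}:=(\mathrm{Id}+\mathcal M/k)\bar V^k .
$$

Its off-diagonal blocks vanish. Since $\mathcal M$ preserves positive semidefiniteness, comparison with $S^r$ shows that $\bar V^{k,rr}$ lies between $cn(k/n)^{\mu_r}\mathrm{Id}$ and $Cn(k/n)^{\mu_r}\mathrm{Id}$.

Apply Lemma 2.3 to $(V^k-\bar V^k)^{rt}$ with $\beta=(\mu_r+\mu_t)/2>\lambda_*$. The initial value is $O(n^{1-\kappa})$ by (2.7). The remainder is $(\mathcal M(x^k)-\mathcal M)\bar V^{k,rt}/k+O(k^{\lambda_*-1})$, and its weighted sum is $O(n^{1-\kappa}+n^{\lambda_*})$. The random constants here do not depend on $n$. Consequently,

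$$
\omega_n:=\max_{t\in\mathcal R}\,\sup_{k\ge n}\frac{|(V^k-\bar V^k)^{rt}|}{n(k/n)^{(\mu_r+\mu_t)/2}}\longrightarrow0\quad\text{in probability}.
$$

For $t\in\mathcal R$ we have $\lambda_t+\mu_t/2=\lambda_r+\mu_r/2$ and $\mu_t\ge\mu_r$. Also $k^{1-\lambda_r}e^{k,r}\to TW$. It follows that

$$
\liminf_{k\to\infty}\frac{\Sigma_k}{n^{1-\mu_r}k^{\lambda_r+\mu_r-2}}\ \ge\ c|h|^2-C|f-h|\,|h|-C'|f|\,\omega_n,
$$

where $h=(h^{IJ})\ne0$, and $C'$ is a.s. finite and does not depend on $n$ or $f$. Choose $f$ close to $h$. Then choose $n$ with $\omega_n$ small, which is possible since $\liminf\omega_n=0$ a.s. For this test, $c_k\Sigma_k$ is eventually at least a positive multiple of

$$
\frac{k^{\Lambda/2-2}}{\log k}\ge\frac1{k\log k}.
$$

So (2.5) holds, and Lemma 2.5 completes the proof. ∎

## 3. Applications

Suppose that only one group $J$ contains several communities. Then the $H^r$ are eigenlines of $B_{JJ}$. Let $q:=\alpha_{JJ}p_J/\pi_J$ be the limiting probability that a new node of $J$ chooses a parent in $J$. An eigenvalue $\rho$ of $B_{JJ}$ gives $\lambda=\theta_J-q\alpha_{JJ}\rho^2$ and $\mu=\theta_J+a\alpha_{JJ}\rho^2$. By (2.2),

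$$
\Lambda=\max_\rho\Big\{3\theta_J+(1-\theta_J)\,q\Big(1-\frac{2q}a\Big)\rho^2\Big\}.\tag{3.1}
$$

Thus stronger subcommunities raise the exponent if $q<a/2$, and lower it if $q>a/2$.

### 3.1. Buckley-Osthus model

With a single group, no membership is observed. Equitability means that $\gamma\pi$ is a constant vector. Since $q=1$ and $\theta_J=1/(1+a)$, formula (3.1) becomes $\Lambda=\max_\rho\{3-(2-a)\rho^2\}/(1+a)$. This is below $2$ when $a>1/2$. Theorems 2.1 and 2.2(i) then give the following.

**Corollary 3.1.** *The history of a BPAM with hidden memberships is equivalent to the Buckley-Osthus model with $a=1$ if*

$$
\gamma\pi\ \text{ is constant}\qquad\text{and}\qquad\sum_i\pi_i\gamma_{ii}=\sum_{i,j}\pi_i\pi_j\gamma_{ij}.
$$

*Otherwise it is singular with respect to every Buckley-Osthus model.*

The second condition comes from the self-loops. When $a=1$ and $s=0$, the first condition alone gives equivalence to the Barabási-Albert tree [1], however strong the communities are.

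### 3.2. Number of communities

The paper [8] asks how to choose $K$, and whether the MLE of the marginal likelihood is consistent.

**Corollary 3.2.** *Take any BPAM with $K$ communities and $\det\gamma\ne0$, and any $K'\ge K+2$. With memberships hidden, its history is equivalent to those of uncountably many BPAMs with $K'$ communities and nonsingular interaction matrices. Hence no estimator of $K$ is consistent at all nonsingular parameters. For known $K\ge3$, the same holds for estimators of $(\pi,\gamma)$ up to relabelling and scaling.*

*Proof.* Regard the given model as the merged one. Since $\sum_Jp_J\theta_J=1$ and $\sum_Jp_J=2$, some $J$ has $\theta_J\le1/2$. Split $J$ into $d+1$ equally likely communities, where $d:=K'-K\ge2$. In an orthonormal basis of $H_J$, take

$$
B_{JJ}=\varepsilon\,\mathrm{diag}(1,\dots,1,1-d),
$$

and set $b_{ij}:=\langle\psi_i,B_{JJ}\psi_j\rangle$. For small $\varepsilon>0$ the new interaction matrix is positive and nonsingular. Since $\sum_{i\in J}\nu_ib_{ii}=\operatorname{tr}B_{JJ}=0$, merging returns the given BPAM, including its loop weights. Finally $\lambda_r\le1/2$ and $\mu_r<1$, so $\Lambda<2$. An estimator has the same limit in probability under equivalent laws. ∎

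The parameters constructed here form a Lebesgue null set, so the corollary does not rule out consistency at generic parameters.

### 3.3. Super nodes and regular nodes

Consider a BPAM with super nodes (group 1) and regular nodes (group 2), where

$$
(\pi_I)=\Big(\frac15,\frac45\Big),\qquad(\gamma_{IJ})=\begin{pmatrix}15&10\\10&4\end{pmatrix}.
$$

Then $(p_J)=(4/5,6/5)$, $(\theta_J)=(3/4,1/3)$, $\alpha_{12}=5/8$ and $\alpha_{21}=1/12$.

Split each group into two equally likely camps. Give a super node and a regular node the interaction $10(1+\rho)$ if they are in the same camp, and $10(1-\rho)$ otherwise, where $0<|\rho|<1$. Leave the other interactions unchanged. This is a BPAM with four communities and $\det\gamma\ne0$. The space $H$ is two-dimensional and minimal, and

$$
\lambda=\frac34-\frac{25}{64}\rho^2,\qquad \mathcal M=\begin{pmatrix}3/4&\rho^2/12\\5\rho^2/8&1/3\end{pmatrix}.
$$

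The inequality $2\lambda+\mu\ge2$ reduces to $1715\rho^4-200\rho^2-128\le0$. So the camps can be detected if and only if

$$
0<|\rho|\le\rho_c=0.581\ldots
$$

Strong loyalty keeps the camps close to balance, and this hides them. Since $\theta_1\ne\theta_2$, Lemma 2.4(a) recovers the groups from the infinite history, so the threshold is the same when no label is recorded. At $\rho=0$ we have $P=Q$ although $\Lambda=9/4$. Some nondegeneracy assumption is therefore necessary in Theorem 2.2(ii).

## 4. Conclusion and discussion

For nonsingular $\gamma$, merging communities gives a law equivalent to a smaller block model exactly when the partition is equitable and $\Lambda<2$. The equivalence part holds for singular $\gamma$ as well. As in [8], each node brings one edge. Our singularity proof uses both the arrival order and the injectivity of $T$, which leaves two questions.

**Open Problem 4.1.** Is $\Lambda=2$ still the threshold when only the final graph is observed?

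**Open Problem 4.2.** What is the exact criterion when $\det\gamma=0$? The leading imbalance may then lie in the kernel of $T$.

## A. Proof of Lemma 2.3

Let $M_m:=\sum_{k=n}^{m-1}\xi_{k+1}$, fix $\beta'\in(1/2,\beta)$, and put

$$
Z:=1+\sup_{m\ge n}\frac{|M_m|}{\sqrt n\,(m/n)^{\beta'}}.
$$

Azuma's maximal inequality on the ranges $2^jn\le m\le2^{j+1}n$ gives $\mathbb P(Z>1+z)\le C\sum_{j\ge0}\exp(-cz^22^{j(2\beta'-1)})$. This bounds every exponential moment uniformly in $n$.

The sequence $X_k-M_k$ obeys the stated recursion without noise and with remainder $\zeta_k+G_kM_k/k$. The product of the matrix norms from time $k$ to time $m$ is at most $C(m/k)^\beta$. Since $\sum_{k\ge n}(n/k)^\beta|M_k|/k\le CZ\sqrt n$, iterating the recursion proves the lemma. ∎

## B. Proof of Lemma 2.4

We use the Robbins-Siegmund theorem [15] in the following form. If nonnegative adapted sequences satisfy $\mathbb E(X_{k+1}\mid\mathcal F_k)\le X_k-A_k+B_k$, then $X_k$ converges and $\sum A_k<\infty$ a.s. on $\{\sum B_k<\infty\}$.

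Put $\theta_j(x):=\sum_i\pi_i\gamma_{ij}/(\gamma x)_i$ and $\Phi_j(x):=a\pi_j+x_j\theta_j(x)$. Then

$$
\mathbb E(N^{k+1}-N^k\mid\mathcal F_k)=\Phi(x^k)+O(1/k).
$$

Following [11], write $\Phi_j(x)-x_j=x_j\partial_jF(x)$, where

$$
F(x):=a\sum_j\pi_j\log x_j+\sum_i\pi_i\log(\gamma x)_i-\sum_jx_j .
$$

The function $F$ is strictly concave on the positive orthant, and tends to $-\infty$ at its boundary and at infinity. Its maximizer $p$ is thus the unique positive solution of (2.2).

Let $\mathrm{KL}(x):=\sum_j(x_j-p_j-p_j\log(x_j/p_j))$. Almost surely, $x^k_j\ge a\pi_j/2$ for all $j$ and all large $k$. While this holds,

$$
\mathbb E(\mathrm{KL}(x^{k+1})\mid\mathcal F_k)=\mathrm{KL}(x^k)+\frac{(x^k-p)\cdot\nabla F(x^k)}{k+1}+O(k^{-2}),
$$

and the numerator is at most $-c|x^k-p|^2$. Apply Robbins-Siegmund from each starting time, stopping when the lower bound fails. This gives $x^k\to p$.

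The Jacobian of $\Phi$ at $p$ has entries

$$
\partial_m\Phi_j(p)=\theta_j\mathbf 1_{j=m}-p_j\sum_i\pi_i\gamma_{ij}\gamma_{im}/(\gamma p)_i^2.
$$

It is self-adjoint for $\sum_jx_jy_j/p_j$, with eigenvalues at most $\max_j\theta_j<1$. Choose $\kappa>0$ with $1-\kappa>\max(1/2,\max_j\theta_j)$.

As long as $|x^k-p|\le\delta$, with $\delta$ small, Lemma 2.3 applies to $N^k-kp$ with $\beta=1-\kappa$ and $G_k$ an average of Jacobians. Up to and including the first exit time after $n$,

$$
|x^m-p|\le C(n/m)^\kappa\big(|x^n-p|+Z/\sqrt n\big).
$$

This proves (b) and the rate in (a). With probability tending to one, both copies in (c) stay within $\delta$ of $p$. The same estimate for $N^k-N'^k$ then proves (c).

For a fixed node $v$, we have $\sum_{v\le m<k}\mathbf 1\{m+1\sim v\}/w_m(v)=\log w_k(v)+O(1)$. The summands are bounded and have conditional means $(\theta_{l_v}+o(1))/m$. The conditional Borel-Cantelli lemma gives $\log w_k(v)\sim\theta_{l_v}\log k$.

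Finally, $X_k:=k^{-2}\sum_vw_k(v)^2$ is bounded and satisfies

$$
\mathbb E(X_{k+1}\mid\mathcal F_k)\le X_k-2\big(1-\max_j\theta_j(x^k)\big)X_k/k+Ck^{-2}.
$$

Robbins-Siegmund gives $X_k\to0$, so $\max_vw_k(v)=o(k)$. ∎

## C. Proof of Lemma 2.6

Drop the time index and put $y:=\Delta/k$. For $j\in J$ we have $N_j=\nu_j(N_J+\Delta_j)$. By equitability,

$$
D_i=\sum_J\gamma_{IJ}\big(N_J+(B_{IJ}\Delta_J)_i\big)+s_i,\qquad D_I=\sum_J\gamma_{IJ}N_J+s_I.
$$

Both lie between $ck$ and $Ck$. With (2.1), this gives the first three lines of (2.8), the statement on loops, and the two-sided bounds. For the fourth line, expand

$$
1+\eta(I,v)=\sum_{i\in I}\nu_i(1+b_{il_v})/(1+e_i)
$$

and use $\sum_{i\in I}\nu_ib_{il_v}=\sum_{i\in I}\nu_ie_i=0$.

The new node contributes $a\sum_i\pi_i\psi_i+O(1/k)=O(1/k)$ to the drift of $\Delta$. Its parent contributes $\sum_I\sum_{v\text{ in }J}Q_k(I,v)(1+\eta(I,v))\psi_{l_v}$ to the drift of $\Delta_J$. By (2.7),

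$$
\frac1k\sum_{v\text{ in }J}w(v)\,\psi_{l_v}\otimes\psi_{l_v}=x_J\mathrm{Id}_{H_J}+O(|y|).
$$

Substituting (2.8) gives (2.10).

Up to $O(1/k)$, the drift also equals $\sum_j\Phi_j(x)\psi_j$. This is a smooth function of $((x_J),y)$ on the simplex. It vanishes when $y=0$, and the same expansion shows that its $y$-derivative there is $\mathcal A(x)$. Integrating the $y$-derivative along the segment from $0$ to $y$ gives (2.9). ∎

## D. Proof of Lemma 2.7

The existence of $S^r$ is a form of the Perron-Frobenius theorem for positive maps [6], and we include the argument. Apply Brouwer's theorem to $Y\mapsto\mathcal MY/\operatorname{tr}\mathcal MY$ on the positive semidefinite blocks $Y^{rr}$ of total trace one. This gives $S\ge0$, $S\neq0$, with $\mathcal MS=\mu S$ for some $\mu>0$. Since $\mu S_I\ge a\alpha_{JI}B_{IJ}S_JB_{JI}$, the range of $S$ is invariant. By minimality, $S^r:=S$ is positive definite on $H^r$.

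Let $\|Y^{rt}\|$ be the least $C$ such that

$$
|\langle f,Y_Jh\rangle|\le C\langle f,S_J^rf\rangle^{1/2}\langle h,S_J^th\rangle^{1/2}\quad\text{for all } J,\ f\in H_J^r,\ h\in H^t_J .
$$

Apply the Cauchy-Schwarz inequality to the sum that defines $\mathcal M$. For $t=r$ it gives $\|\mathcal M\|\le\mu$, so $\mu=\mu_r$. In general it gives

$$
\|\mathrm{Id}+\mathcal M/k\|\le(1+\mu_r/k)^{1/2}(1+\mu_t/k)^{1/2}\le1+(\mu_r+\mu_t)/(2k).
$$

By (2.4) and the equation for $S^r$, we have $\lambda_r\le\max\{\theta_J:H^r_J\ne0\}\le\mu_r$.

Let $\varepsilon:=\min_{i,j}(1+b_{ij})>0$. On $H_J$, the operator $B_{IJ}$ is also given by the nonnegative kernel $1+b_{ij}-\varepsilon$, whose row and column $\nu$-averages equal $1-\varepsilon$. Hence $\|B_{IJ}\|\le1-\varepsilon$. Choose $I$ to maximize $\operatorname{tr}S_I/p_I$. Taking traces in $\mathcal MS=\mu_rS$ gives

$$
\mu_r<\theta_I+a\sum_J\alpha_{JI}p_J/p_I=\theta_I+a\pi_I/p_I=1 .
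$$

∎

## E. Proof of Lemma 2.8

Since $\lambda_r\le\mu_r<1$ and $\Lambda<2$, we can choose $\beta_r\in(\max(\lambda_r,1/2),2/3)$ with $2\beta_r+\mu_r<2$. Put $\beta_*:=\max_r\beta_r$. We can then choose

$$
\beta_{rt}>\max\{(\mu_r+\mu_t)/2,\ \beta_*\}\quad\text{with}\quad\beta_r+\beta_t+\beta_{rt}<2 .
$$

Fix $\delta$ so small that, for $|x-p|\le\delta$, Lemma 2.3 applies to $\mathcal A+R(x)$ with exponent $\beta_*$, to $\mathcal A(x)$ on $H^r$ with exponent $\beta_r$, and to $\mathcal M(x)$ on $Y^{rt}$ with exponent $\beta_{rt}$. Let $\mathcal E(n,z)$ be the event that, for all $k\ge n$ and all $r$,

$$
|x^k-p|\le\delta,\qquad|\Delta^{k,r}|\le z\sqrt n\,(k/n)^{\beta_r}.\tag{E.1}
$$

*Parts (a) and (b).* Suppose that $|x^k-p|\le\delta$ for all $k\ge n$. Put $\varrho:=|\Delta^n|+Z\sqrt n$, where $Z$ is the largest of the variables that Lemma 2.3 supplies for $\Delta$ and its components. By (2.9), $|\Delta^k|\le C\varrho(k/n)^{\beta_*}$. Insert this in the error term of (2.10). Since $2\beta_*-2-\beta_r<-1$, we get

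$$
|\Delta^{k,r}|\le C(\varrho+\varrho^2/n)(k/n)^{\beta_r}.
$$

Parts (a) and (b) now follow from the corresponding parts of Lemma 2.4.

*Part (c).* Condition on $\mathcal F_n$. For $m>n$, restrict $\mathbb P$ to the event that (E.1) holds for $n\le k<m$. Let $\Gamma_m$ be the density of this measure on $\mathcal G_m$ with respect to $Q(\cdot\mid\mathcal G_n)$.

Consider one observed history carrying two labellings $l,l'$ that agree up to time $n$. Give the step $(i,i',v)$, with $i,i'\in I$, the weight

$$
P_k(i,v)P'_k(i',v)/Q_k(I,v),
$$

where $P_k(i,v)$ and $P'_k(i',v)$ are the probabilities (2.1) for the two labellings. These weights sum to $1+\chi_k$, with $\chi_k:=Q_k(\eta_k\eta'_k)$. Normalizing them defines a process, whose expectation we write as $\tilde{\mathbb E}$. Let $\tau$ be the first time $k\ge n$ at which either labelling violates (E.1). Expanding the square gives

$$
E_Q(\Gamma_m^2\mid\mathcal G_n)=\tilde{\mathbb E}\Big[\mathbf 1\{\tau\ge m\}\prod_{k=n}^{m-1}(1+\chi_k)\Big].\tag{E.2}
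$$

Put $Y^k:=\sum_vw_k(v)\,\psi_{l_v}\otimes\psi_{l'_v}$ and $\varepsilon_k:=|e^k|+|e'^k|$. By Lemma 2.6,

$$
|\chi_k|\le\frac Ck\sum_{r,t}|e^{k,r}|\,|Y^{k,rt}|\,|e'^{k,t}|+C\varepsilon_k^3+C\varepsilon_k^2/k .
$$

For $k<\tau$, both $|e^{k,r}|$ and $|e'^{k,r}|$ are at most $C_zn^{-1/2}(k/n)^{\beta_r-1}$.

For $v\le k$, the normalized step probability is

$$
Q_k(I,v)\,\nu_i(1+b_{il_v})\,\nu_{i'}(1+b_{i'l'_v})\,(1+O(\varepsilon_k)),
$$

and loops have probability $O(1/k)$. By (2.7), the drift of $Y^k$ is $\mathcal M(x^k)Y^k/k+O(\varepsilon_k+1/k)$. Its increments are bounded, and $|Y^n|\le Cn$. Since $\beta_{rt}>\beta_*$, Lemma 2.3 gives $|Y^{k,rt}|\le C_zZn(k/n)^{\beta_{rt}}$ for $k<\tau$. Therefore

$$
\sum_{n\le k<\tau}|\chi_k|\le C_z\sum_{k\ge n}\Big[\frac Zn\Big(\frac kn\Big)^{\beta_r+\beta_t+\beta_{rt}-3}+n^{-3/2}\Big(\frac kn\Big)^{3\beta_*-3}\Big]\le C_zZ,
$$

where the first term is also summed over $r,t$. We used that both exponents are below $-1$.

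So (E.2) is at most $\tilde{\mathbb E}e^{C_zZ}$, which is bounded uniformly in $m$, in $n$ and in the initial state. The Cauchy-Schwarz inequality gives (c) for $A\in\mathcal G_m$, and the monotone class theorem extends it to all observed events. ∎

## F. Proof of Lemma 2.9

Lemma 2.3, Lemma 2.4(a) and (2.9) give $|\Delta^k|=O(k^{\lambda_*})$ a.s. Let $X_k$ be the component of $\Delta^k$ in $E$. Use (2.9) if $E=H$, and (2.10) otherwise. In both cases,

$$
X_{k+1}=X_k+(\mathcal A+R_E(x^k))X_k/k+\xi_{k+1}+\zeta_k .
$$

Here $R_E$ is Lipschitz with $R_E(p)=0$, the $\xi_k$ are bounded martingale differences, and $\zeta_k=O(k^{-2/3})$ a.s. Hence $X_k=O(k^\lambda)$, and $R_E(x^k)X_k/k=O(k^{\lambda-1-\kappa})$ may be treated as a remainder.

By Lemma 2.3 with $\beta$ slightly below $\lambda$, the components of $X_k$ in the lower eigenspaces are $o(k^\lambda)$. Let $\Pi_k:=c\prod_{m<k}(1+\lambda/m)$, with $c$ chosen so that $\Pi_k\sim k^\lambda$. The top component of $X_k/\Pi_k$ is the sum of an $L^2$-bounded martingale and an absolutely convergent series. This proves convergence to a vector $W$ with $\mathcal AW=\lambda W$.

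It remains to show that $W\ne0$, a statement in the spirit of [14]. Take a second copy of the process as in Lemma 2.4(c), with limit $W'$. For every $n$,

$$
\mathbb P(W=W')\ge\mathbb E\big[\mathbb P(W=0\mid\mathcal F_n)^2\big]\ge\mathbb P(W=0)^2.\tag{F.1}
$$

Each copy has the original law, so the random constants in the bounds above are tight as $n\to\infty$. The difference $X_k-X'_k$ vanishes at time $n$. It obeys the same recursion, with noise $\xi_{k+1}-\xi'_{k+1}$ and remainder

$$
(R_E(x^k)-R_E(x'^k))X'_k/k+\zeta_k-\zeta'_k=O_{\mathbb P}\big(n^{-1/2}(k/n)^{-\kappa}k^{\lambda-1}+k^{-2/3}\big),
$$

uniformly in $k\ge n$. The sum of these remainders with weights $(n/k)^\lambda$ is $O_{\mathbb P}(n^{\lambda-1/2}+n^{1/3})$. This is $o_{\mathbb P}(\sqrt n)$ because $\lambda<1$.

Lemma 2.3 now gives $X_k-X'_k=O_{\mathbb P}(\sqrt n(k/n)^\lambda)$ uniformly in $k\ge n$. So the weighted sum of the terms $R_E(x^k)(X_k-X_k')/k$ is $O_{\mathbb P}(n^{1/2-\kappa})$. For an eigenvector $u\in E$ with eigenvalue $\lambda$, it follows that

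$$
n^{\lambda-1/2}(u,W-W')=n^{\lambda-1/2}\sum_{k\ge n}\frac{(u,\xi_{k+1}-\xi'_{k+1})}{\Pi_{k+1}}+o_{\mathbb P}(1).
$$

The conditional variance of $(u,\xi_{k+1})$ converges to the variance $\sigma^2$ of $(u,\psi_j+a\psi_i)$, where the pair $(i,j)$ has probability $\alpha_{ji}p_j>0$. Since $(u,\psi_i)=u_i/p_I$ is not constant in $i$, we have $\sigma^2>0$.

The normalized summands are $O(n^{-1/2})$, and their conditional variances sum in the limit to $2\sigma^2/(2\lambda-1)$. By the martingale central limit theorem [7], $n^{\lambda-1/2}(u,W-W')$ converges in law to a nondegenerate normal variable. Hence $\mathbb P(W=W')\to0$, and (F.1) gives $\mathbb P(W=0)=0$. ∎
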